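\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Conditional quantile estimation for stochastic codes\\ under arbitrary sequential designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Labopin-Richard, Gamboa, Garivier and Stenger estimate the conditional quantile of a stochastic code by a nearest-neighbor Robbins--Monro recursion, which they analyze for independent inputs. We study it when each input in $[0,1]^d$ may depend arbitrarily on the earlier outputs. Suppose that the output is bounded, and that its distribution function is $s$-H\"older in the input and grows at least linearly at the quantile. The recursion then converges almost surely at any point where the nearest-neighbor radius tends to zero. With a suitable tuning, it attains the minimax rate $n^{-s/(2s+d)}$ in $L^p$, for $p<d/s$, under every space-filling design. For Lipschitz codes and $d\ge3$, this gives the optimal integrated mean squared error $n^{-2/(d+2)}$. The threshold $d/s$ cannot be raised, and the usual $k$-nearest-neighbor quantile is inconsistent under some of these designs. Finally, for bounded codes that are merely measurable, and inputs drawn adaptively from a given family of laws, the recursion with random tie-breaking and larger steps is consistent in time average whenever any estimator is.

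\medskip
\noindent\textbf{Keywords:} stochastic code, conditional quantile, sequential design, Robbins--Monro algorithm, nearest neighbors, records.
\end{abstract}

\section{Introduction}

A stochastic code is a simulator whose output $g(x,\varepsilon)$ depends on an input $x\in[0,1]^d$ and on a random seed $\varepsilon$. Write $F_x$ for the distribution function of this output, and fix $\alpha\in(0,1)$. The aim is to learn the map
\[
\theta^*(x)=\inf\{t:F_x(t)\ge\alpha\}
\]
from runs $Y_n=g(X_n,\varepsilon_n)$, $n\ge1$.

Runs are costly, so the inputs are rarely left to chance. One looks at the outputs obtained so far and decides where to run next, for instance near a presumed optimum or failure boundary \cite{bect,picheny}. We call \emph{design} any sequence $(X_n)$ such that $\varepsilon_n$ has the law of $\varepsilon$ and is independent of
\[
\mathcal F_{n-1}=\sigma(X_1,Y_1,\dots,X_{n-1},Y_{n-1},X_n).
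\]
Nothing else is required. The inputs may be deterministic, repeated, or chosen by an adversary who knows $g$ and all past outputs. The estimator is not told how they were chosen. We ask whether nearest-neighbor estimation of $\theta^*$ can be trusted on such data.

\subsection*{The algorithm}

Say that $X_n$ is a \emph{record} for $x$, and write $I_n(x)=1$, if fewer than $k_n$ of $X_1,\dots,X_{n-1}$ are strictly closer to $x$ than $X_n$. Otherwise $I_n(x)=0$. Labopin-Richard, Gamboa, Garivier and Stenger \cite{source} introduced the recursion
\begin{equation}\label{algo}
\theta_n(x)=\theta_{n-1}(x)-\gamma_nI_n(x)\big(\ind_{Y_n\le\theta_{n-1}(x)}-\alpha\big).
\end{equation}
We start it from a constant $\theta_0\in[0,1]$. We keep their power-law parameters and add a gain $a>0$:
\[
k_n=\lfloor n^\beta\rfloor,\qquad \gamma_n=\min(1,an^{-\gamma}),\qquad 0<\beta<1,\quad\gamma>0.
\]
For independent inputs with a density bounded below, they prove almost sure convergence when $1/2<\gamma\le\beta$. They also obtain a mean squared error of order $n^{-1/(1+d)+\eta}$ at a fixed input, for small $\eta>0$. They ask for weaker assumptions and for lower bounds.

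The classical competitor is the \emph{batch estimator} $\widetilde\theta_n(x)$, the empirical $\alpha$-quantile of the outputs at the $k_n$ inputs nearest to $x$ \cite{stone,bg}. Batch nearest-neighbor rules tolerate arbitrary inputs that do not depend on the noise \cite{kp}. Feedback is another matter. Dasgupta \cite{dasgupta} showed that selective sampling can destroy consistency, and Bhattacharjee, Dasgupta and So \cite{bds} that adaptive sampling can create false patterns out of noise. Their positive result, like the earlier one of \cite{ds} for noiseless labels, assumes that the conditional laws of the inputs are uniformly absolutely continuous. This excludes designs that pick the next input deterministically in a continuum. Smoothers built on a deterministic grid of bandwidths can be handled by martingale methods \cite{dg}. The difficulty with nearest neighbors is that the design also shapes the neighborhoods.

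Recursion \eqref{algo} decides whether to use $Y_n$ before seeing it, and never revises this decision. We show that this feature, introduced for computational reasons, is a statistical protection. It does not settle the matter by itself. For independent inputs with a common density, $X_n$ is a record with probability $k_n/n$ \cite{renyi}. A general design can instead surround $x$ with points while giving it almost no records, and it can stop the updates when the error happens to be large. Our main tool is a geometric fact: no ordering of the inputs can withhold records from many points at once.

The main result, Theorem~\ref{thm:rate}, is a non-asymptotic risk bound for regular codes whose constant does not depend on the design. To our knowledge, it gives the first minimax rate for a nearest-neighbor rule under space-filling designs with unrestricted feedback. Section~\ref{sec:main} states it, together with a convergence theorem for all designs and a consistency theorem for all bounded codes. Section~\ref{sec:lower} gives lower bounds and examples. The proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:const} lists the constants.

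\section{Main results}\label{sec:main}

We first assume regularity of the code and nothing about the design. In Subsection~\ref{sub:univ} we drop the regularity and find what must then be asked of the design.

\subsection{Notation}

We write $|A|$ for Lebesgue measure, $B(x,r)$ for the closed Euclidean ball, and $N_n(A)$ for the number of $i\le n$ with $X_i\in A$. Integrals in $x$ are over $[0,1]^d$. The distance from $x$ to its $k_n$-th nearest neighbor among $X_1,\dots,X_n$ is $R_n(x)$. Thus $I_n(x)=1$ if and only if $\|X_n-x\|\le R_n(x)$. We set
\[
e_n(x)=\theta_n(x)-\theta^*(x),\qquad \Gamma_n(x)=\sum_{i\le n}\gamma_iI_i(x),
\]
and omit $x$ when it is fixed. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Almost sure convergence}

\noindent\textbf{Assumption A1.} The code is measurable and takes its values in $[0,1]$.

\medskip
The recursion then moves up when it is below $0$ and down when it is at least $1$. Since $\gamma_n\le1$, it stays in $[-1,2]$.

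\medskip
\noindent\textbf{Assumption A2.} There are $s\in(0,1]$ and $M>0$ such that $|F_x(t)-F_y(t)|\le M\|x-y\|^s$ for all $x,y,t$.

\medskip
For $s=1$, this is the pointwise form of the continuity assumption of \cite{source}. That paper averages $F_y$ over balls with respect to the law of the inputs, and here there is no such law.

\medskip
\noindent\textbf{Assumption A3.} There is $\lambda\in(0,1]$ such that $|F_x(t)-\alpha|\ge\lambda|t-\theta^*(x)|$ for all $x$ and all $t\in[-1,2]$.

\medskip
Put $\lambda_\alpha=\min(\alpha,1-\alpha)/2$. Under A1, if each $F_x$ is supported by an interval on which it has a density at least $c$, then A3 holds with $\lambda=\min(c,\lambda_\alpha)$.

\begin{theorem}\label{thm:as}
Assume A1--A3, and let $0<\gamma\le\beta<1$ and $a>0$. For every design and every $x$, we have $\theta_n(x)\to\theta^*(x)$ almost surely on the event $\{R_n(x)\to0\}$.
\end{theorem}

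\noindent\textbf{Comments on the condition.} The condition is the usual one for batch rules on fixed designs. It does not mention the number of updates. The proof shows that a shrinking radius forces $\Gamma_n(x)\to\infty$.

\subsection{Rate of convergence}

\begin{theorem}\label{thm:rate}
Assume A1--A3, and let $0<p<d/s$ and $\beta=2s/(2s+d)$. There are constants $a_0=a_0(d,s,p,\lambda)$ and $C=C(d,s,p,\lambda,M)$ with the following property. If $a\ge a_0$ and $0<\gamma\le\beta$, then for every design, every $n\ge1$ and every $h>0$,
\begin{equation}\label{main}
\E\int|\theta_n(x)-\theta^*(x)|^p\,\ind_{R_n(x)\le h}\,dx\le C\big(a\,n^{\beta-\gamma}h^s\big)^p .
\end{equation}
\end{theorem}

\noindent\textbf{Sketch of proof.} Consider a cube at the moment it acquires $k$ inputs, and cut it into $b^d$ subcubes. Only a bounded number of subcubes can have more than $k/2$ of these inputs nearby. Any other subcube must receive $k/2$ records before it holds $k$ inputs in its turn, and these records contract the error by a large factor. Going down one scale therefore multiplies the ratio $|e|^p/(\text{scale})^{sp}$ by $b^{sp}$ on a fraction $O(b^{-d})$ of the cube, and by a small number elsewhere. The average factor is below $1$ if $sp<d$ and $b$ is large. The moments at which cubes fill up for good are not stopping times, so the noise is controlled over all time intervals at once.

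\medskip
We call a design \emph{space-filling}, with an integer constant $K\ge1$, if one of the following holds:
\begin{itemize}
\item[(i)] for all $n$, every point of the cube is within distance $Kn^{-1/d}$ of $\{X_1,\dots,X_n\}$;
\item[(ii)] the inputs $X_K,X_{2K},X_{3K},\dots$ are independent, with densities at least $1/K$ on the cube.
\end{itemize}
In (ii) the remaining inputs are unrestricted.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:rate}, take $\gamma=\beta$. For every space-filling design and every $n\ge1$,
\[
\E\int|\theta_n(x)-\theta^*(x)|^p\,dx\le C\,n^{-sp/(2s+d)},
\]
where $C$ depends on the design only through $K$. In particular, if $d>2s$, the integrated mean squared error is $O(n^{-2s/(2s+d)})$.
\end{corollary}

\noindent\textbf{Comments on the parameters.} The best step is of order $1/k_n$. The tuning requires $s$ and a lower bound on $\lambda$, but no information on the design.

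\begin{remark}
Put $D_n=F_{X_n}(\theta_{n-1})-\alpha$ and $\xi_n=\ind_{Y_n\le\theta_{n-1}}-F_{X_n}(\theta_{n-1})$. Under A1--A3,
\begin{equation}\label{drift}
\begin{gathered}
e_n=e_{n-1}-\gamma_nI_n(D_n+\xi_n),\qquad \sgn(e_{n-1})D_n\ge\lambda|e_{n-1}|-M\|X_n-x\|^s,\\
\E(\xi_n\mid\mathcal F_{n-1})=0,\qquad|\xi_n|\le1,\qquad|D_n+\xi_n|\le1,\qquad|e_n|\le2 .
\end{gathered}
\end{equation}
The proofs of Theorems~\ref{thm:as} and~\ref{thm:rate} use nothing else about the code. They therefore also cover regression. If $Y_n\in[0,1]$ has an $s$-H\"older conditional mean, the recursion $\theta_n=\theta_{n-1}+\gamma_nI_n(Y_n-\theta_{n-1})$ satisfies \eqref{drift} with $\lambda=1$.
\end{remark}

\subsection{Codes without regularity}\label{sub:univ}

We now keep only A1. The $\alpha$-quantiles at $x$ form the interval $\Theta(x)=[\theta^*(x),\inf\{t:F_x(t)>\alpha\}]$. We attach to each run a uniform variable $U_n$ on $[0,1]$, independent of the past, of $X_n$ and of $\varepsilon_n$. In the definition of a record, we compare the pairs $(\|X_i-x\|,U_i)$ lexicographically. This only matters when distances are tied. The past now includes these variables: $\mathcal G_n=\sigma(X_i,Y_i,U_i:i\le n)$, and $\varepsilon_n$ is independent of $(\mathcal G_{n-1},X_n,U_n)$.

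Let $\mathcal P$ be any family of probability measures on the cube. A design \emph{draws from} $\mathcal P$ if the law $P_n$ of $X_n$ given $\mathcal G_{n-1}$ always belongs to $\mathcal P$. An estimator $(\widehat\theta_n)$ is \emph{consistent on} $\mathcal P$ if, for every such design, every code satisfying A1 and every $\delta>0$,
\[
\frac1N\sum_{n=1}^N\P\Big(\dist\big(\widehat\theta_{n-1}(X_n),\Theta(X_n)\big)>\delta\Big)\longrightarrow0 .
\]
The family is \emph{dominated} if there is a probability measure $\nu$ such that, for each $\zeta>0$, some $K_\zeta>0$ satisfies
\begin{equation}\label{dom}
P(A)\le\zeta+K_\zeta\,\nu(A)\quad\text{for all $P\in\mathcal P$ and all Borel sets $A$.}
\end{equation}
This is uniform absolute continuity with respect to $\nu$.

\begin{theorem}\label{thm:univ}
Let $0<\gamma<\beta<1$ and $a>0$. The following are equivalent:
\begin{itemize}
\item[(a)] some estimator is consistent on $\mathcal P$;
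\item[(b)] the family $\mathcal P$ is dominated;
\item[(c)] recursion \eqref{algo}, with random tie-breaking, is consistent on $\mathcal P$.
\end{itemize}
\end{theorem}

\noindent\textbf{Comments on earlier results.} Condition (b) is the one used in \cite{ds,bds}. Here $\nu$ is arbitrary, whereas the theorem of \cite{ds} for measurable labels needs a polynomial bound on the mass of balls. The same condition characterizes the families over which all Vapnik--Chervonenkis classes can be learned online \cite{bsr}. For individual input processes, learnability is characterized in \cite{hanneke,bj} by means of purpose-built rules. The content of Theorem~\ref{thm:univ} is that \eqref{algo} succeeds on every learnable family, without knowing $\mathcal P$ or $\nu$.

\section{Lower bounds and examples}\label{sec:lower}

\subsection{The batch estimator}

\begin{theorem}\label{thm:batch}
Let $(k_n)$ be any sequence with $k_n\to\infty$ and $k_n/n\to0$. Let $g(x,\varepsilon)=\varepsilon$ be uniform on $[0,1]$. There is a design whose even-numbered inputs are independent and uniform, and for which
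\[
\limsup_n\ \E\,\Big|\Big\{x:\ |\widetilde\theta_n(x)-\theta^*(x)|>\tfrac{1-\alpha}2\Big\}\Big|>0 .
\]
\end{theorem}

The design sorts the noise by bisection, a known device \cite{by,bds}. We use it to spoil a fixed proportion of the cube while keeping the design space-filling. Corollary~\ref{cor} applies to the very same data. Theorem~\ref{thm:rate} is thus false for the batch estimator.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $p>0$ and $\lambda\le\lambda_\alpha$.
\begin{itemize}
\item[(a)] There is $c>0$ such that, for every $n$, every estimator $\widehat\theta_n$ and every rule choosing the inputs from past observations and independent randomization, some code satisfying A1--A3 has
\[
\E\int|\widehat\theta_n-\theta^*|^p\,dx\ge c\,n^{-sp/(2s+d)}.
\]
\item[(b)] Fix any $\beta\in(0,1)$, $\gamma>0$ and $a>0$. There are $c>0$ and a code satisfying A1--A3 such that, for every $n$, some space-filling design with $K=2$ gives
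\[
\E\int|e_n|^p\,dx\ge\frac c{1+\sum_{i\le n}\gamma_i}\qquad\text{and}\qquad\E\int e_n^2\,dx\ge c\,n^{-1/2}.
\]
\end{itemize}
\end{theorem}

Part (a) transposes to quantiles a bound of Castro, Willett and Nowak \cite{cwn}. It shows that the rate in Corollary~\ref{cor} is minimax, even among procedures that choose their own design. With the tuning of that corollary, the first bound in (b) has order $n^{-d/(2s+d)}$. The corollary therefore fails for every $p>d/s$.

\subsection{Lipschitz codes}

The test codes of \cite{source} have the form $f(x)+\varepsilon$, with $f$ Lipschitz and $\varepsilon$ uniform. After rescaling, they satisfy A1--A3 with $s=1$, hence with every smaller $s$. For $d\le2$, Corollary~\ref{cor} with $p=2$ applies for each $s<d/2$. Table~\ref{tab} gives the resulting exponents. By Theorem~\ref{thm:lower}, no choice of $(a,\beta,\gamma)$ gives a larger exponent than those in its second row.

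\begin{table}[ht]
\centering
\caption{Exponent $r$ in a mean squared error $O(n^{-r})$. A minus sign means that every smaller exponent is attained.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
 & $d=1$ & $d=2$ & $d\ge3$\\
\hline
\cite{source}: independent inputs, fixed $x$ & $(1/2)^-$ & $(1/3)^-$ & $(1/(d+1))^-$\\
Here: all space-filling designs, integrated & $(1/2)^-$ & $(1/2)^-$ & $2/(d+2)$\\
Limit for all estimators, integrated & $2/3$ & $1/2$ & $2/(d+2)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and perspectives}

Selecting neighbors as they arrive protects a nearest-neighbor estimator from feedback in the design. For regular codes, recursion \eqref{algo} has the minimax rate in $L^p$, $p<d/s$, under every space-filling design, while the batch estimator can be inconsistent. For bounded measurable codes, it is consistent on every family of sampling laws on which consistency is possible.

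Three questions remain. The endpoint $p=d/s$ is not settled, and it includes the mean squared error of Lipschitz codes in the plane. The tuning in Theorem~\ref{thm:rate} depends on $s$ and $\lambda$, and it would be useful to learn it from the data. Lastly, \eqref{main} is an average over $x$. It gives no guarantee at a single point selected from the data, such as an estimated optimum.

\appendix

\section{Technical lemmas and proofs}\label{app:proofs}

\subsection{Technical lemmas}

The first two lemmas are deterministic, and $x$ is fixed in both.

\begin{lemma}\label{lem:fill}
Let $B$ be a closed ball centered at $x$. Let $t<v$ satisfy $N_t(B)\le k_t/2$ and $N_v(B)\ge k_v$. Then $\Gamma_u-\Gamma_t\ge\gamma_uk_u/2$ for some $u\in(t,v]$.
\end{lemma}

\begin{proof}
Let $u$ be the first time after $t$ with $N_u(B)\ge k_u$. For $t<i\le u$ we have $N_{i-1}(B)<k_{i-1}\le k_i$, so $X_i$ is a record if it lies in $B$. There are at least $k_u-k_t/2\ge k_u/2$ such inputs, and each has a step at least $\gamma_u$.
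\end{proof}

\begin{lemma}\label{lem:path}
Assume \eqref{drift}, and let $1\le t\le v$ and $z\ge0$. Suppose that all records at times in $(t,v]$ lie in $B(x,\rho)$, and that
\[
\Big|\sum_{u<i\le v}\gamma_iI_i\xi_i\Big|\le z\,(1+\Gamma_v-\Gamma_u)\quad\text{for all }u\in[t,v].
\]
Then
\[
|e_v|\le\frac{|e_t|}{1+\lambda(\Gamma_v-\Gamma_t)/2}+2\gamma_t+\frac2\lambda(M\rho^s+z).
\]
\end{lemma}

\begin{proof}
By symmetry, suppose that $e_v=2y>0$. Let $u\in[t,v]$ be the smallest index such that $e_i>y$ for all $i\in[u,v]$. Put $\Delta=\Gamma_v-\Gamma_u$ and $w=M\rho^s+z$. Summing \eqref{drift} over $(u,v]$ gives
\[
2y\le e_u-\lambda y\Delta+w(1+\Delta).
\]
If $u=t$, then $y(2+\lambda\Delta)\le|e_t|+w(1+\Delta)$, and the claim follows because $\lambda\le1$. If $u>t$, then $e_u\le e_{u-1}+\gamma_u\le y+\gamma_t$. Hence $y(1+\lambda\Delta)\le\gamma_t+w(1+\Delta)$, and $y\le\gamma_t+w/\lambda$.
\end{proof}

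\begin{lemma}\label{lem:noise}
Let $(\xi_i)$ be martingale differences bounded by $1$, and let $(c_i)$ be predictable with values in $[0,1]$. For $q\ge2$,
\[
Z:=\sup_{u<v}\frac{\big|\sum_{u<i\le v}c_i\xi_i\big|}{1+\sum_{u<i\le v}c_i}\qquad\text{satisfies}\qquad\E Z^q\le C_q\,\E\sum_ic_i^{1+q/2}.
\]
\end{lemma}

\begin{proof}
For $m\ge0$, consider the interval of integers $H_m=\{i:m\le c_1+\dots+c_i<m+1\}$. Membership in $H_m$ is predictable, and $\sum_{i\in H_m}c_i\le2$. Put $Z_m=\sup_v|\sum_{i\le v,\,i\in H_m}c_i\xi_i|$. An interval $(u,v]$ meets at most $2+\sum_{u<i\le v}c_i$ of the sets $H_m$, and $H_m$ contributes at most $2Z_m$ to the numerator. So $Z\le4\sup_mZ_m$. The Burkholder--Davis--Gundy inequality and then H\"older's inequality give
\[
\E Z_m^q\le C\,\E\Big(\sum_{i\in H_m}c_i^2\Big)^{q/2}\le C\,2^{q/2-1}\,\E\sum_{i\in H_m}c_i^{1+q/2}.
\]
It remains to sum over $m$.
\end{proof}

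Note that $I_i(x)$ is $\mathcal F_{i-1}$-measurable, so it may be used in the weights $c_i$.

\subsection{Proof of Theorem~\ref{thm:as}: almost sure convergence}

We first show that $R_n\to0$ implies $\Gamma_n\to\infty$. Since $\gamma\le\beta$, we have $\gamma_nk_n\ge c:=\min(1,a/2)$. Suppose that $\Gamma_\infty<\infty$. By Kronecker's lemma, $\gamma_t\sum_{i\le t}I_i\to0$, so there are $o(k_t)$ records up to time $t$. An input equal to $x$ is always a record. Hence, for each large $t$, some ball $B$ of positive radius centered at $x$ satisfies $N_t(B)\le k_t/2$. As $R_n\to0$, we have $N_v(B)\ge k_v$ for some $v>t$. Lemma~\ref{lem:fill} gives $\Gamma_\infty-\Gamma_t\ge c/2$ for all large $t$, a contradiction.

Let $Z(t)$ be the variable of Lemma~\ref{lem:noise} for the weights $c_i=\gamma_iI_i\ind_{i>t}$. It is nonincreasing in $t$. For $q$ large, $\E Z(t)^q\le C\sum_{i>t}\gamma_i^{1+q/2}\to0$, so $Z(t)\to0$ almost surely. On $\{R_n\to0\}$, Lemma~\ref{lem:path} gives
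\[
\limsup_v|e_v|\le2\gamma_t+\frac2\lambda\Big(M\sup_{i>t}R_i^s+Z(t)\Big)
\]
for every $t$. Let $t\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}: non-asymptotic inequality}

Choose $p'\in(p,d/s)$ so close to $p$ that $q=(1/p-1/p')^{-1}$ exceeds $\max(2,d/s)$. Put $D=(4\sqrt d+2)^d$. Since $sp'<d$, we can choose an integer $b\ge2\sqrt d$, and then $a_0\ge1$, such that
\begin{equation}\label{choice}
2Db^{-d}+\kappa^{p'}\le(4b^s)^{-p'},\qquad\text{where }\kappa=(1+\lambda a_0/8)^{-1}.
\end{equation}
Fix $n$, and put $A=an^{\beta-\gamma}\ge1$ and $h_t=t^{-1/(2s+d)}$. For $t\le n$,
\begin{equation}\label{scales}
\gamma_t\le At^{-\beta}=Ah_t^{2s},\qquad t/k_t\le2t^{1-\beta}=2h_t^{-d}.
\end{equation}
Since $|e_n|\le2$, we may assume $h<1$. Let $J\ge0$ be the largest integer with $b^{-J}\ge h$.

\subsubsection{A tree of cubes}

The construction is made for each realization of the design. At level $j\ge0$, partition $[0,1]^d$ into the $b$-adic cubes of side $b^{-j}$. Let $Q_j(x)$ be the one containing $x$, and put $\rho_j=2\sqrt d\,b^{-j}$. For a cube $Q$, let $Q^*$ be the closed concentric cube with three times its side. Then
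\begin{equation}\label{balls}
B(x,b^{-j})\subset Q_j(x)^*\subset B(x,\rho_j).
\end{equation}
Call $Q$ \emph{full} if $N_n(Q^*)\ge k_n$. For a full cube, define
\[
T(Q)=\min\{t\ge1:\ N_i(Q^*)\ge k_i\text{ for all }i\in[t,n]\}.
\]
The root has $T=1$. The parent of a full cube is full, with a time $T$ that is no larger. Moreover,
\begin{equation}\label{exact}
N_{T(Q)}(Q^*)\le k_{T(Q)}.
\end{equation}
This is clear if $T(Q)=1$. Otherwise it follows from $N_{T(Q)-1}(Q^*)<k_{T(Q)-1}$.

Let $Q$ be a full cube of level $j$. Call a child $Q'$ of $Q$ \emph{crowded} if more than $k_{T(Q)}/2$ of the first $T(Q)$ inputs lie within distance $\rho_{j+1}$ of $Q'$. These inputs belong to $Q^*$, because $\rho_{j+1}\le b^{-j}$. Any point lies within distance $\rho_{j+1}$ of at most $D$ children. By \eqref{exact}, \emph{a full cube has at most $2D$ crowded children}.

Set $m(Q')=1$ if $Q'$ is a crowded child of a full cube, and $m(Q')=\kappa$ otherwise. By \eqref{choice}, the average of $m^{p'}$ over the children of any cube is at most $(4b^s)^{-p'}$. For $j\le J$, put
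\[
\Pi_j(x)=\prod_{l=j+2}^Jm(Q_l(x)),
\]
an empty product being $1$. Averaging one level at a time, we obtain for every cube $Q$ of level $j$
\begin{equation}\label{product}
\int_Q\Pi_j^{p'}\,dx\le|Q|\,(4b^s)^{-p'(J-j-1)}.
\end{equation}

We also need to know that few cubes fill up early, while the steps are large. If $T(Q)\le t\le n$, then $N_t(Q^*)\ge k_t$. A point lies in at most $4^d$ of the sets $Q^*$ of a given level. By \eqref{scales}, at most $2\cdot4^dh_t^{-d}$ cubes of that level have $T(Q)\le t$. For a full cube of level $j$, put
\[
\eta(Q)=\max\big(b^{-j},h_{T(Q)}\big).
\]
For $u\ge b^{-j}$, the full cubes of level $j$ with $\eta(Q)>u$ thus have total volume at most $2\cdot4^d(b^{-j}/u)^d$. Since $sp'<d$, integrating this tail bound gives
\begin{equation}\label{early}
\sum_{Q\text{ full, of level }j}|Q|\,\eta(Q)^{sp'}\le Cb^{-jsp'}.
\end{equation}

\subsubsection{The error along a branch}

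Let $Z_j(x,t)$ be the variable of Lemma~\ref{lem:noise} for the weights
\[
c_i=\gamma_iI_i(x)\,\ind_{\|X_i-x\|\le\rho_j}\,\ind_{t<i\le n}.
\]
It is nonincreasing in $t$. Let $G$ be the set of pairs $(\omega,x)$ for which $R_n(x)\le h$. On $G$, the cubes $Q_0(x),\dots,Q_J(x)$ are full, by \eqref{balls}. There we write $T_j=T(Q_j(x))$, $\eta_j=\eta(Q_j(x))$ and
\[
S_j=2\gamma_{T_j}+\frac2\lambda\big(M\rho_j^s+Z_j(x,T_j)\big).
\]
For $T_j\le i\le n$ we have $R_i(x)\le\rho_j$, so all records at these times lie in $B(x,\rho_j)$. Lemma~\ref{lem:path} therefore applies with $t=T_j$, $\rho=\rho_j$ and $z=Z_j(x,T_j)$. We claim that
\begin{equation}\label{branch}
|e_n|\le|e_{T_J}|+S_J,\qquad|e_{T_{j+1}}|\le m(Q_{j+1}(x))\,|e_{T_j}|+S_j\quad(j<J).
\end{equation}
Only the factor $\kappa$, when $Q_{j+1}(x)$ is not crowded, needs justification. If $\gamma_{T_j}=1$, then $S_j\ge2$ and there is nothing to prove. Otherwise, consider $B=B(x,\rho_{j+1})$. We have $N_{T_j}(B)\le k_{T_j}/2$ because the child is not crowded, and $N_{T_{j+1}}(B)\ge k_{T_{j+1}}$ by \eqref{balls}. In particular $T_{j+1}>T_j$. For every $u>T_j$ we have $\gamma_u=au^{-\gamma}\ge a_0u^{-\beta}$ and $k_u\ge u^\beta/2$. Lemma~\ref{lem:fill} gives $\Gamma_{T_{j+1}}-\Gamma_{T_j}\ge a_0/4$, which proves \eqref{branch}.

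Since $\gamma_{T_0}=\gamma_1=1$, every $|e_i|$ is at most $S_0$. Iterating \eqref{branch} from $T_1$ yields
\begin{equation}\label{sum}
|e_n|\le\sum_{j=0}^JS_j\Pi_j\quad\text{on }G.
\end{equation}

\subsubsection{The noise}

Wherever $X_i$ lies, the set $\{x:\|X_i-x\|\le\rho_j\}$ has volume at most $Cb^{-jd}$. Also, $q>d/s$ means that $\beta(1+q/2)>1$. For deterministic $t\ge1$, Lemma~\ref{lem:noise} and \eqref{scales} therefore give
\begin{equation}\label{Zq}
\E\int Z_j(x,t)^q\,dx\le Cb^{-jd}\sum_{t<i\le n}\gamma_i^{1+q/2}\le C\,(Ah_t^s)^q\,(b^{-j}/h_t)^d .
\end{equation}
Let $\mathcal T_j$ be the set of $t\in\{1,2,4,\dots\}$ with $h_t\ge b^{-j}$. On $G$, let $t$ be the largest element of $\mathcal T_j$ that does not exceed $T_j$. Then $Z_j(x,T_j)\le Z_j(x,t)$. Moreover $h_t\le2\eta_j$, since either $2t>T_j$ or $h_{2t}<b^{-j}$. Hence
\[
\E\int\ind_G\Big(\frac{Z_j(x,T_j)}{A\eta_j^s}\Big)^qdx\le C\sum_{t\in\mathcal T_j}\E\int\Big(\frac{Z_j(x,t)}{Ah_t^s}\Big)^qdx\le C\sum_{t\in\mathcal T_j}(b^{-j}/h_t)^d\le C,
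\]
the last sum being geometric. Finally, $\gamma_{T_j}\le A\eta_j^s$ and $\rho_j^s\le C\eta_j^s$. With norms taken under $\P\otimes dx$, we have shown that
\begin{equation}\label{Sq}
\big\|\ind_G\,S_j/\eta_j^s\big\|_q\le CA .
\end{equation}

\subsubsection{End of the proof}

The variable $\eta_j$ is constant on each full cube of level $j$. So \eqref{product} and \eqref{early}, which hold for every realization, give
\[
\big\|\ind_G\,\eta_j^s\Pi_j\big\|_{p'}\le Cb^{-js}(4b^s)^{-(J-j-1)}\le C\,4^{-(J-j)}h^s .
\]
By \eqref{Sq} and H\"older's inequality, $\|\ind_GS_j\Pi_j\|_p\le CA\,4^{-(J-j)}h^s$. We sum over $j$ in \eqref{sum}, using Minkowski's inequality if $p\ge1$ and the subadditivity of $t\mapsto t^p$ otherwise. This proves \eqref{main}. \qed

\subsection{Proof of Corollary~\ref{cor}: space-filling designs}

Take $h=K'n^{-1/(2s+d)}$, so that $nh^d=K'^dn^\beta$. We may assume that $n\ge K$. We may also assume that $h\le\sqrt d$, since otherwise $R_n\le h$ everywhere. The ball $B(x,h)$ then contains a subcube of $[0,1]^d$ of side $h/\sqrt d$.

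In case (i), take $K'=6\sqrt d\,K$. The subcube contains at least $n^\beta$ cubes of side $3Kn^{-1/d}$ with disjoint interiors. Each of these interiors contains an input, so $R_n(x)\le h$.

In case (ii), the number of inputs $X_{iK}$, $iK\le n$, in the subcube is a sum of independent Bernoulli variables. Its mean is at least $2n^\beta$ if $K'$ is large in terms of $K$ and $d$. Chernoff's bound gives $\P(R_n(x)>h)\le e^{-n^\beta/4}$.

In both cases the risk is at most $Ch^{sp}+2^pe^{-n^\beta/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:univ}: codes without regularity}

Clearly (c) implies (a). We prove that (b) implies (c), and then that (a) implies (b).

\subsubsection{Neighborhoods of given mass}

Assume \eqref{dom}. For $\pi\in(0,1)$, let $\rho$ be the smallest radius with $\nu(B(x,\rho))\ge\pi$. Choose $\tau\in[0,1]$ so that
\[
V_\pi(x)=\{(y,u):\ \|y-x\|<\rho,\ \text{ or }\ \|y-x\|=\rho\text{ and }u\le\tau\}
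\]
has measure $\pi$ under $\nu\otimes du$, taking $\tau=1$ if the sphere is $\nu$-null. This set is an initial segment for the order that defines records. Let $w_\pi(x,y)$ be the length of its section at $y$. As a function of $y$, it is a convex combination of the indicators of an open and a closed ball centered at $x$.

\begin{lemma}\label{lem:mass}
\begin{itemize}
\item[(i)] For every $y$, $\int w_\pi(x,y)\,\nu(dx)\le C_d\,\pi$.
\item[(ii)] For each $\zeta>0$ there is $c_\zeta>0$ such that, for all $P\in\mathcal P$, all $\pi$ and all Borel sets $E$,
\[
\int_E\int w_\pi(x,y)\,P(dy)\,\nu(dx)\ge c_\zeta\,\pi\,(P(E)-\zeta).
\]
\item[(iii)] For every Borel set $S$, as $\pi\to0$,
\[
\sup_{P\in\mathcal P}\int_S\int_{S^c}w_\pi(x,y)\,P(dy)\,\nu(dx)=o(\pi).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is Stone's cone argument \cite{stone}. Cover $\mathbb R^d\setminus\{y\}$ by finitely many cones with apex $y$, within which all angles are below $60$ degrees. If $x$ and $x'$ lie in one cone and $\|x'-y\|\le\|x-y\|$, then $\|x'-x\|<\|x-y\|$. If $w_\pi(x,y)>0$, the open ball of center $x$ and radius $\|x-y\|$ has mass at most $\pi$, and so has the set of these $x'$. Taking an increasing union, the points $x$ of the cone with $w_\pi(x,y)>0$ have mass at most $\pi$. The apex contributes $\nu(\{y\})w_\pi(y,y)\le\pi$.

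(ii) Let $O$ be the set of centers of closed balls $B$ of positive radius with $P(B)<\eta\,\nu(B)$. By the Besicovitch covering theorem \cite[Theorem 2.7]{mattila}, countably many of these balls cover $O$ with multiplicity at most a constant $C_d'$. Thus $P(O)\le C_d'\eta$, which equals $\zeta/2$ for a suitable $\eta$. For $x\notin O$, monotone limits give $P(B)\ge\eta\,\nu(B)$ for all open or closed balls centered at $x$. Hence $\int w_\pi(x,y)P(dy)\ge\eta\pi$. Finally, \eqref{dom} gives $\nu(E\setminus O)\ge(P(E)-\zeta)/K_{\zeta/2}$.

(iii) Put $\varphi(y)=\ind_{S^c}(y)\int_Sw_\pi(x,y)\nu(dx)$, which is at most $C_d\pi$ by (i). Applying \eqref{dom} to its level sets gives $\int\varphi\,dP\le\zeta C_d\pi+K_\zeta\int\varphi\,d\nu$. By the density theorem \cite[Corollary 2.14]{mattila}, $\nu(B(x,r)\setminus S)/\nu(B(x,r))\to0$ as $r\to0$, for $\nu$-almost every $x\in S$. The same follows for open balls, so $\pi^{-1}\int_{S^c}w_\pi(x,y)\nu(dy)\to0$ for these $x$. By dominated convergence, $\int\varphi\,d\nu=o(\pi)$. As $\zeta$ is arbitrary, (iii) follows.
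\end{proof}

\subsubsection{Domination is sufficient}

Fix $\delta\in(0,1]$. Let $l(x)$ be the largest multiple of $\delta$ strictly below $\Theta(x)$, and $u(x)$ the smallest one strictly above it. Then $F_x(l(x))<\alpha<F_x(u(x))$. For $\sigma\in(0,1)$ and each of the finitely many possible pairs $(l,u)$, put
\[
S=\{x:\ l(x)=l,\ u(x)=u,\ F_x(l)\le\alpha-\sigma,\ F_x(u)\ge\alpha+\sigma\}.
\]
As $\sigma\downarrow0$, the union of these sets increases to the whole cube. Let
\[
W_n=\{x\in S:\dist(\theta_{n-1}(x),\Theta(x))>2\delta\}.
\]
By \eqref{dom}, it is enough to prove, for each fixed $S$, that
\begin{equation}\label{block}
\frac1N\sum_{N<n\le2N}\P(X_n\in W_n)\longrightarrow0 .
\end{equation}
Below, $n$ ranges over $(N,2N]$. Fix $\zeta>0$ and put $\pi_\pm=c_\pm k_N/N$. The small constant $c_-$ and the large constant $c_+$ will not depend on $N$.

\emph{Oversampled points.} Let $O_n$ be the set of $x$ such that at least $k_N$ of the pairs $(X_i,U_i)$, $i<n$, lie in $V_{\pi_-}(x)$. Lemma~\ref{lem:mass}(i) and Markov's inequality give $\E\nu(O_n)\le2C_dc_-$. By \eqref{dom}, $\P(X_n\in O_n)\le2\zeta$ if $c_-$ is small. If $x\notin O_n$ and $(X_n,U_n)\in V_{\pi_-}(x)$, then $I_n(x)=1$.

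\emph{Undersampled points.} Let $L_n$ be the set of $x$ such that fewer than $k_{2N}$ of these pairs lie in $V_{\pi_+}(x)$. For every $x$,
\[
\sum_n\ind_{x\in L_n}\ind_{(X_n,U_n)\in V_{\pi_+}(x)}\le k_{2N}\le4k_N .
\]
Integrate against $\nu$, take expectations, and apply Lemma~\ref{lem:mass}(ii) conditionally on $\mathcal G_{n-1}$. This gives
\[
\frac1N\sum_n\P(X_n\in L_n)\le\zeta+\frac4{c_\zeta c_+}\le2\zeta
\]
if $c_+$ is large. If $x\notin L_n$ and $I_n(x)=1$, then $(X_n,U_n)\in V_{\pi_+}(x)$.

\emph{The other points.} Let $\Psi(t)=\dist(t,[l,u])^2$. On $[-1,2]$ we have $\Psi\le4$ and $|\Psi'|\le4$, and $\Psi'$ is $2$-Lipschitz. If $y\in S$, then $\Psi'(t)(F_y(t)-\alpha)\ge\sigma|\Psi'(t)|$. If $x\in W_n$, then $|\Psi'(\theta_{n-1}(x))|\ge2\delta$. Hence, for $x\in S$,
\[
\E\big[\Psi(\theta_n(x))-\Psi(\theta_{n-1}(x))\,\big|\,\mathcal G_{n-1},X_n,U_n\big]\le\gamma_nI_n(x)\big(-2\sigma\delta\,\ind_{x\in W_n}+6\,\ind_{X_n\notin S}+\gamma_n\big).
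\]
Multiply by $\ind_{x\notin L_n}$ and sum over $n$. The sets $L_n$ decrease, so the increments of $\Psi$ telescope and their sum is at least $-4$. Now take expectations and integrate over $S$ against $\nu$. Put $E_n=W_n\setminus(O_n\cup L_n)$. The two implications on $I_n(x)$ and the three parts of Lemma~\ref{lem:mass} give
\[
2\sigma\delta\,\gamma_{2N}\,c_\zeta\pi_-\sum_n\big(\P(X_n\in E_n)-\zeta\big)\le4+N\gamma_N\big(o(\pi_+)+C_d\gamma_N\pi_+\big).
\]
Divide by $N\gamma_N\pi_-=c_-\gamma_Nk_N$, which tends to infinity because $\gamma<\beta$. Since $\gamma_{2N}\ge\gamma_N/2$ and $\gamma_N\to0$, we find $\limsup_NN^{-1}\sum_n\P(X_n\in E_n)\le\zeta$. The upper limit in \eqref{block} is thus at most $5\zeta$, which proves (c).

\subsubsection{Domination is necessary}

We use the theorem of Bartle, Dunford and Schwartz \cite[Theorem I.2.4]{du}. It states that $\mathcal P$ is uniformly absolutely continuous with respect to some finite measure as soon as $\sup_{P\in\mathcal P}P(E_m)\to0$ for every sequence $E_m\downarrow\emptyset$.

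If (b) fails, there are therefore $\zeta\in(0,1/2)$ and sets $E_m\downarrow\emptyset$ with $\sup_PP(E_m)>2\zeta$ for all $m$. Choose inductively $P_n\in\mathcal P$ and $m_1<m_2<\cdots$ such that
\[
P_n(E_{m_n})>2\zeta,\qquad\sum_{i\le n}P_i(E_{m_{n+1}})\le\zeta .
\]
Put $A_n=E_{m_n}\setminus E_{m_{n+1}}$, and draw the $X_n$ independently with laws $P_n$. With probability at least $\zeta/2$, the input $X_n$ is the first to fall in $A_n$.

Let $(\omega_n)$ be independent fair bits and let $\varepsilon$ be uniform on $[0,1]$. Take $g(x,\varepsilon)=(\omega_n+\varepsilon)/2$ on $A_n$, and $g(x,\varepsilon)=\varepsilon/2$ outside these sets. On the event above, the first $n-1$ runs and $X_n$ are independent of $\omega_n$. Averaged over the bits, any estimator thus errs by more than $1/5$ at $X_n$ with probability at least $\zeta/4$, for every $n$. By dominated convergence, it cannot be consistent for all values of the bits. \qed

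\subsection{Proof of Theorem~\ref{thm:batch}: failure of the batch estimator}

Let $\mathbf v=(1,0,\dots,0)$, and write $H(z,r)=\{x\in B(z,r):x_1\ge z_1\}$. For $x\in H(z,r)$, the distance from $x$ to $z-t\mathbf v$ increases strictly with $t\ge0$. It is at most $2r$ for $t\le r$.

Choose $0=n_0<n_1<\cdots$ with $n_1$ large and $n_{j-1}=o(k_{n_j})$. We describe the odd-numbered inputs in $(n_{j-1},n_j]$. Write $n=n_j$, $k=k_n$, $L=\lceil4k/(1-\alpha)\rceil$ and $m=\lfloor(n/4L)^{1/d}\rfloor$. Split the cube into $m^d$ equal cells, and allot $L$ odd times to each cell. Put any remaining odd-numbered inputs at the origin. Let $r=c_1/m$, where $c_1\le1/10$ is a small constant.

In a cell with center $z$, start from the segment $[z-r\mathbf v,z]$ and always run the code at the midpoint of the current segment. Call the run \emph{high} if its output exceeds $(1+\alpha)/2$. Keep the half farther from $z$ after a high run, and the other half otherwise. At the end, the high inputs of the cell are closer to $z$ than all its other allotted inputs. Their number is binomial with mean at least $2k$, so it is at least $k$ with probability tending to $1$.

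Fix $x\in H(z,r)$. The ball $B(x,2r)$ contains the whole segment and lies in the interior of the cell. Besides the $L$ allotted inputs, it contains at most $n_{j-1}$ older inputs, and some uniform inputs whose mean number is at most $n(4r)^d\le Cc_1^dk$. For $c_1$ small and $j$ large, the following then holds with probability at least $1/2$: there are at least $k$ high inputs, and fewer than $\alpha k$ of these additional inputs. In that case, fewer than $\alpha k$ of the $k$ nearest neighbors of $x$ have an output at most $(1+\alpha)/2$. Hence $\widetilde\theta_n(x)>(1+\alpha)/2$, while $\theta^*(x)=\alpha$. The total volume of the sets $H(z,r)$ is positive and does not depend on $j$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: lower bounds}

\subsubsection{All estimators}

Split the cube into cells $Q$ of side $\ell=1/\lceil n^{1/(2s+d)}\rceil$. Put $c_1=\min(M,1/3)$. For signs $\omega=(\omega_Q)$ and $x\in Q$, define
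\[
f(x)=c_1\omega_Q\dist(x,\partial Q)^s,\qquad F_x(t)=t+f(x)\,t(1-t)\quad(0\le t\le1).
\]
The densities lie in $[1/2,3/2]$, and A1--A3 hold. Let $\omega^Q$ be $\omega$ with the sign of $Q$ reversed. On the central cube of side $\ell/2$ in $Q$, the quantiles under $\omega$ and $\omega^Q$ differ by at least $c\ell^s$. The two risks on $Q$ therefore add up to at least $c\ell^{d+sp}(1-\mathrm{TV}_Q)$, where $\mathrm{TV}_Q$ is the total variation distance between the two laws of the data.

By the chain rule, the Kullback--Leibler divergence between these laws is at most $3c_1^2\ell^{2s}\,\E_\omega N_n(Q)$. Its average over $Q$ is at most $3c_1^2n\ell^{2s+d}\le1/3$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}_Q$ over $Q$ is at most $1/2$. Summing over $Q$ and averaging over $\omega$ gives a risk of at least $c\ell^{sp}$.

\subsubsection{The recursion}

Choose $n_0$ such that $k_i\le\lfloor i/2\rfloor$ and $\gamma_i\le1/4$ for all $i\ge n_0$. Up to time $n_0$, the recursion takes its values in a finite set that depends only on $\theta_0$, $\alpha$ and the steps. Choose $w\in[1/2,1]$ such that $\alpha w$ is at a distance $\delta_0>0$ from this set. Take an output that is uniform on $[0,w]$ for every input. Then A1--A3 hold, and $|e_i(x)|\ge\delta_0$ for all $i\le n_0$ and all $x$. We may thus assume $n>n_0$.

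Put $\Sigma=1+\sum_{i\le n}\gamma_i$ and $r=c_2\Sigma^{-1/d}$, with $c_2\le1/4$ small. Let $z$ be the center of the cube, and keep the notation $\mathbf v$ and $H(z,r)$. Draw the even-numbered inputs independently and uniformly, independently of all seeds, and set
\[
X_{2m-1}=z-\frac m{m+1}\,r\mathbf v .
\]
Let $x\in H(z,r)$ and $i>n_0$. There are $\lfloor i/2\rfloor\ge k_i$ odd-numbered inputs before time $i$. They lie in $B(x,2r)$, and are strictly closer to $x$ than any later odd-numbered input. So $X_i$ can be a record only if $i$ is even and $X_i\in B(x,2r)$. It follows that
\[
\E|\theta_n(x)-\theta_{n_0}(x)|\le(4r)^d\Sigma=(4c_2)^d\le\delta_0/4
\]
for small $c_2$. Hence $|e_n(x)|\ge\delta_0/2$ with probability at least $1/2$. Since $|H(z,r)|\ge c/\Sigma$, the first bound follows.

For the second bound, fix any $x$ and condition on the inputs. Put $v_i=\E e_i^2$. The density of the output is at most $2$. At a record time $i>n_0$, expanding the square in \eqref{algo} gives
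\[
v_i\ge(1-4\gamma_i)v_{i-1}+\min(\alpha,1-\alpha)^2\gamma_i^2 .
\]
At the other times $v_i=v_{i-1}$. By induction, $v_i\ge\min(\delta_0^2,\lambda_\alpha^2)\,\gamma_i$ for $i\ge n_0$. This is at least $ci^{-1/2}$ if $\gamma\le1/2$. If $\gamma>1/2$, then $\Sigma\le C\sqrt n$, and the first bound with $p=2$ concludes. \qed

\section{Recap of the constants}\label{app:const}

The model has parameters $d$ and $\alpha$, regularity $(s,M)$ and slope $\lambda$. The algorithm has parameters $(a,\beta,\gamma)$. The constants of Theorem~\ref{thm:rate} are fixed in the following order, and none depends on $n$, $h$ or the design.
\begin{itemize}
\item The exponents $p'$ and $q$ satisfy $p<p'<d/s$, $q>\max(2,d/s)$ and $1/p=1/p'+1/q$.
\item The number $D=(4\sqrt d+2)^d$ bounds the overlap of the enlarged children of a cube.
\item The base $b$ is an integer with $b\ge2\sqrt d$ and $b^{d-sp'}\ge4^{p'+1}D$.
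\item The gain $a_0=32\cdot2^{1/p'}b^s/\lambda$ then satisfies \eqref{choice}.
\end{itemize}

\end{document}
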